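# Uniform Inference on Impulse Responses of Any Size in High-Dimensional Threshold Autoregressions without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study state-dependent impulse responses in a threshold vector autoregression with an endogenous regime, arbitrary dimension and coefficients that need not be sparse. Local projections do not recover the response to a shock of finite size in this model, and the full system is too large to estimate. We show that, with Gaussian innovations, three observed series suffice: the shock, the threshold variable and the outcome. Our estimator converges at the root-$n$ rate simultaneously over all shock sizes, including sizes outside the support of the shock. Its confidence intervals are uniformly valid with no threshold effect or with a fixed one, and no constant depends on the dimension. With non-Gaussian innovations, responses along a given regime path remain estimable at the root-$n$ rate. Responses to finite shocks remain estimable at nearly that rate if the innovations have a Gaussian component, but cannot be estimated uniformly consistently in general.

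**Keywords:** High-dimensional data, Impulse responses, Local projections, Threshold models, Uniform inference.

**JEL Codes:** C14, C32, C55.

# 1 Introduction

Suppose that the economy follows the threshold vector autoregression

$$X_t=\mu_{S_{t-1}}+A_{S_{t-1}}X_{t-1}+b_{S_{t-1}}\varepsilon_t+\Gamma_{S_{t-1}}e_t,\qquad S_t=\mathbf 1\{Q_t<\tau_0\},\qquad (Q_t,Y_t)'=JX_t. \tag{1.1}$$

The vector $X_t\in\mathbb R^p$ collects all variables and their lags. The scalar $\varepsilon_t$ is an observed shock, such as news about military spending, and $e_t$ contains the other shocks. The threshold variable $Q_t$ may be the unemployment rate, and the outcome $Y_t$ may be output. Let $Y_{t+h}(d)$ be the outcome when $\varepsilon_t$ is replaced by $\varepsilon_t+d$ and later regimes react to the change. Our target is

$$\psi_s(d)=E\left[Y_{t+h}(d)-Y_{t+h}\mid S_{t-1}=s\right],\qquad s=0,1. \tag{1.2}$$

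This is a generalized impulse response in the sense of Koop et al. (1996). It formalizes the question of Auerbach and Gorodnichenko (2012) and Ramey and Zubairy (2018): does a fiscal expansion work differently in a slack economy?

Li and Yan (2024) bring that question to high-dimensional data. Building on Adamek et al. (2024), they debias a threshold Lasso, assuming that the local projection at each horizon is a sparse threshold regression. Model (1.1) does not imply this assumption, because a shock moves future regimes. Gonçalves et al. (2024) show that state-dependent local projections then miss the response to a finite shock. Kolesár and Plagborg-Møller (2025) and Winkler (2026) describe what projections estimate instead.

There are two established remedies. One is to fit the whole system and simulate it, which requires a system that is observed and is small or sparse. The other is to leave the dynamics unspecified, as in the semiparametric local projections of Gonçalves et al. (2026). A method of the second kind needs the shifted shock to stay in the support of the original one. For a bounded shock this fails at every $d\neq0$. For a standard normal shock, the relevant density ratio has second moment $e^{d^2}$.

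We show that the threshold structure can be exploited without estimating, or even observing, the large system. With Gaussian innovations, Theorem 1 gives an estimator based only on $(\varepsilon_t,Q_t,Y_t)$ such that

$$\sup_{d\neq0}\frac{|\widehat\psi_s(d)-\psi_s(d)|}{|d|+d^2}=O_p(n^{-1/2}),$$

together with uniformly valid confidence intervals. It imposes no sparsity and no relation between $p$ and $n$. Theorems 2 to 4 determine what survives without Gaussian innovations.

There are two obstacles. First, eliminating the other variables leaves an autoregression of infinite order whose coefficients depend on the entire regime history. Keeping $k$ lags requires $2^k$ sets of coefficients, so the fit can converge too slowly for the usual first-order debiasing. We correct the bias to an arbitrarily high order by extrapolating polynomials from the observed regimes to the counterfactual ones. Second, when the state is persistent, a regime change can be so unlikely given the recent data that this correction has infinite variance. We start the correction a fixed number of periods before the shock, and prove that this bounds its variance at every degree of persistence that our stability condition allows.

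Several ingredients come from earlier work. The low-dimensional representation is an instance of conditionally Gaussian filtering (Liptser and Shiryaev, 2001), and we bound its memory by the weighting method of Combes and Thomas (1973). Higher-order orthogonality appears in Mackey et al. (2018) and Bonhomme et al. (2024). Daskalakis et al. (2018, 2021) use polynomial anti-concentration to learn from truncated samples. Theorem 2 adapts the symmetric trimming of Powell (1986) and Honoré and Powell (1994). To our knowledge, no earlier result gives root-$n$ inference on (1.2) outside the support of the shock in a system of unrestricted dimension.

**Organization:** Section 2 states the assumptions and derives the representation. Section 3 constructs the estimator and gives the main theorem. Section 4 treats non-Gaussian innovations, and Section 5 concludes. The two appendices contain the proofs.

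## Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm or a Hilbert space norm. The horizon $h\ge1$ and constants $C_0\ge1$ and $\rho\in(0,1)$ are fixed. Positive constants $c$ and $C$ depend only on these and on tuning constants, never on $p$ or $n$. The $\sigma$-field $\mathcal F_t$ is generated by all states and shocks up to date $t$.

# 2 The Model and Its Low-Dimensional Representation

## 2.1 Forced Regime Paths

Throughout, the process is stationary. The pairs $(\varepsilon_t,e_t)$ are identically distributed and independent of $\mathcal F_{t-1}$. The shock $\varepsilon_t$ has mean zero and is independent of $e_t$. The threshold lies in a known interval $\mathbb T=[t_0,t_1]\subset[-C_0,C_0]$. We observe $\varepsilon_t$ and $W_t=JX_t$ for $t=1,\dots,n$.

A *path* is a finite string of zeros and ones. To *force* a path from date $t$, start at $X_{t-1}$ and iterate (1.1) with the same shocks, using the entries of the path in place of $S_{t-1},S_t,\dots$. Forced values are affine in the shocks. Induction on the date gives the following fact.

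**(F)** If the first entry of a path is $S_{t-1}$, the actual process follows the path if and only if the forced values lie in the regimes that the path prescribes. In that case the actual and forced values coincide.

For $a=(a_0,\dots,a_h)$, let $F_t^a$ be the forced version of $(W_t,\dots,W_{t+h})$. The coefficient of $\varepsilon_t$ in $F_t^a$ is the *path response* $c_a$, whose blocks are

$$c_{a,u}=JA_{a_u}\cdots A_{a_1}b_{a_0},\qquad u=0,\dots,h.$$

Constant paths give the usual fixed-regime impulse responses.

Let $P_s=P(S_t=s)$, and let $f_a$ be the density of $F_t^a$ on the event $\{S_{t-1}=a_0\}$, so that its total mass is $P_{a_0}$. Let $G_a(y)$ equal the $Y_{t+h}$-coordinate of $y$ if its $Q_{t+u}$-coordinate lies in regime $a_{u+1}$ for every $u<h$, and zero otherwise. Applying (F) with and without the additional shock gives

$$\psi_s(d)=\frac1{P_s}\sum_{a:\,a_0=s}\int G_a(y)\left[f_a(y-dc_a)-f_a(y)\right]dy. \tag{2.1}$$

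The data reveal $f_a$ directly on one orthant only, whereas (2.1) requires it on shifted orthants.

## 2.2 Assumptions and Representation

**Assumption 1.** *(i) For all $l\ge0$ and $s,s_1,\dots,s_l\in\{0,1\}$,*

$$\|JA_{s_l}\cdots A_{s_1}(\mu_s,b_s,\Gamma_s)\|\le C_0\rho^l .$$

*The supremum of $\rho^{-l}\|A_{s_l}\cdots A_{s_1}\|$ is finite, but need not be bounded uniformly in $p$.*

*(ii) For every path, the covariance matrix of the stacked forced values of $W$, given the initial state and all $\varepsilon_t$, has smallest eigenvalue at least $1/C_0$.*

*(iii) $e_t\sim N(0,I)$ and $1/C_0\le E\varepsilon_t^2\le C_0$. Either $|\varepsilon_t|\le C_0$ or $\varepsilon_t$ is Gaussian.*

Part (i) is stability under switching. Its uniform bound concerns only the responses of $Q_t$ and $Y_t$, so dense coefficients, pervasive factors and latent variables are allowed. Part (ii) holds if $Q_t$ and $Y_t$ are two variables of a threshold VAR whose lag matrices $A_{l,s}$ satisfy $\sum_l\max_s\|A_{l,s}\|\le C$ and whose innovation covariance matrices are at least $cI$. Indeed, the operator that maps the stacked series to the innovations then has bounded norm.

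**Assumption 2.** *Let $R_t=(Q_t,Y_t,\varepsilon_tQ_t,\varepsilon_tY_t)'$. One of the following holds.*

*Case I (no threshold effect). The matrices $(\mu_s,A_s,b_s,\Gamma_s)$ do not depend on $s$.*

*Case II (fixed threshold effect). The function $\tau\mapsto E[R_{t+1}\mid Q_t=\tau]$ has a jump of norm at least $1/C_0$ at $\tau_0$.*

The researcher need not know which case holds. The jump is used only to locate $\tau_0$.

A convention lets us treat both kinds of shock together. If $\varepsilon_t$ is bounded, put $z_t=\varepsilon_t$. If it is Gaussian, append it to $X_t$ and $W_t$, count it among the Gaussian innovations, and let $z_t$ be empty. Parts (i) and (ii) then hold for the enlarged $W_t$ with other constants, where (ii) now conditions on the $z_t$.

Put $\rho_1=(1+\rho)/2$ and define the seminorm

$$N(\xi)=\sup_{l\ge0}\ \max_{s_1,\dots,s_l}\rho_1^{-l}\,|JA_{s_l}\cdots A_{s_1}\xi|.$$

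It measures the part of a state that can affect the observed series.

**Lemma 1.** *Under Assumption 1, there is $\kappa>0$ such that the following hold.*

*(i) $N(X_t)\le\rho_1N(X_{t-1})+\eta_t$, where $\eta_t$ is a function of $(\varepsilon_t,e_t)$. Both $\eta_t$ and $N(X_t)$ have tails bounded by $Ce^{-cy^2}$.*

*(ii) Force a path from date 1 whose first $k+1$ entries are $S_0,\dots,S_k$. Given $\mathcal F_0$, $W_1,\dots,W_k$ and all $z_t$, the forced values after date $k$ are jointly normal. Their covariance matrix depends only on the path and has eigenvalues in $[c,C]$. Their mean is an affine function of $(W_1,\dots,W_k,z)$, with coefficients depending only on the path, plus a linear function of $X_0$ of norm at most $Ce^{-\kappa k}N(X_0)$.*

*(iii) The $\beta$-mixing coefficient between $\mathcal F_0$ and $(z_t,W_t)_{t\ge l}$ satisfies $\beta(l)\le Ce^{-c\sqrt l}$.*

# 3 The Debiased Estimator and Uniform Inference

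## 3.1 Preliminary Estimators

Let $n_0=\lfloor n^{9/10}\rfloor$ and $\delta_n=n^{-2/3}$. We use three subsamples, with dates in $(0,n_0]$, $(2n_0,3n_0]$ and $(4n_0,n]$.

On the first subsample, divide the real line into cells of length $\delta_n/2$. Let $\bar R_i$ be the sum of $R_{t+1}$ over the dates with $Q_t$ in cell $i$. Among the cells that meet $\mathbb T$, choose one maximizing $|\bar R_{i+1}-\bar R_{i-1}|$. Let $\widehat\tau$ be the point of $\mathbb T$ closest to its midpoint, and put $\widehat S_t=\mathbf 1\{Q_t<\widehat\tau\}$.

Fix integers $m,j\ge1$ and a constant $\alpha>0$, and let $k=\lfloor\alpha\log n\rfloor$. The *window* of date $t$ runs from $t_*=t-j-k-1$ to $t+h$. Its final *block* is

$$V_t=(W_{t-j},\dots,W_{t+h}).$$

For each position $u$ in the block and each string $(\widehat S_{t_*},\dots,\widehat S_{u-1})$, take the windows of the second subsample that show this string. Regress $W_u$ by least squares on a constant, $W_{t_*+1},\dots,W_{u-1}$ and $z_{t_*+1},\dots,z_u$. Record the residual covariance matrix.

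**Lemma 2.** *Suppose that Assumption 1 holds.*

*(i) In Case II, $P(|\widehat\tau-\tau_0|\le\delta_n)\to1$.*

*(ii) Let $\widehat\tau$ be a fixed number within $\delta_n$ of $\tau_0$, and let $\alpha$ be small enough. With probability tending to one, all fitted coefficient matrices and residual covariance matrices are within $e^{-\kappa k/2}$ of their counterparts in Lemma 1(ii).*

Iterating the fitted equations with normal errors gives a normal density $\widehat\varphi$ for the block along any path. It depends on the earlier observations and on the $z_u$ in the window. Lemma 2 guarantees its accuracy only up to a small negative power of $n$.

## 3.2 The Debiased Estimator

Consider a window in the third subsample. Discard it if $|Q_u-\widehat\tau|\le\delta_n$ at any of its dates. Otherwise let $\widehat\varphi$ be the fitted density along its observed path.

Write a value of the block as $v=(x,y)$, where $x$ covers dates $t-j,\dots,t-1$ and $y$ covers dates $t,\dots,t+h$. Let $O$ be the orthant of values whose regimes, defined by $\widehat\tau$, are the observed ones at dates $t-j,\dots,t+h-1$. Let $O^\circ\supset O$ keep only the restrictions on $x$. Take an orthonormal basis $q_1,q_2,\dots$ of the polynomials of degree at most $2m$ under the probability law $\widehat\varphi(\cdot\mid O)$, and define

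$$K_t(y)=\int\mathbf 1_{O^\circ}(v)\,\frac{\widehat\varphi(v)}{\widehat\varphi(O)}\sum_iq_i(V_t)\,q_i(v)\,dx. \tag{3.1}$$

If the true density of the forced block were $\widehat\varphi$ times such a polynomial, the integrand would reproduce it without bias on all of $O^\circ$, using only observations in $O$.

Put $K_t^a=K_t\mathbf 1\{(\widehat S_{t-1},\dots,\widehat S_{t+h-1})=a\}$, and put $K_t^a=0$ for a discarded window. With $\mathbb E_n$ denoting the average over all windows of the third subsample, let

$$\widehat f_a=\mathbb E_nK_t^a,\qquad \widehat P_s=\mathbb E_n\mathbf 1\{\widehat S_{t-1}=s\},\qquad \widehat c_a=\frac{\mathbb E_n\int\varepsilon\,y\,K_t^a(y)\,dy}{\mathbb E_n\mathbf 1\{\widehat S_{t-1}=a_0\}\varepsilon_t^2}. \tag{3.2}$$

Inside the integral, $\varepsilon$ is $z_t$ for a bounded shock and the $\varepsilon_t$-coordinate of $y$ for a Gaussian shock. Substituting (3.2) and $\widehat\tau$ into (2.1) defines $\widehat\psi(d)=(\widehat\psi_0(d),\widehat\psi_1(d))'$.

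## 3.3 Uniform Inference

Fix a unit vector $g\in\mathbb R^2$, which may select one state or compare the two. Divide the third subsample into a fixed number $B\ge2$ of consecutive batches of nearly equal length. Compute $g'\widehat\psi(d)$ on each batch with the same preliminary estimators, and let $\widehat\varsigma$ be the sample standard deviation of these $B$ values. This is the studentization of Ibragimov and Müller (2010).

**Theorem 1.** *There are $\alpha$, $m$ and $j$, depending only on $(C_0,\rho,h)$, such that the following hold uniformly over all dimensions $p$ and all models satisfying Assumptions 1 and 2.*

*(i)*
$$\sup_{d\neq0}\frac{|\widehat\psi(d)-\psi(d)|}{|d|+d^2}=O_p(n^{-1/2}).$$

*(ii) For every fixed $d\neq0$, there are variables $\sigma_n$, determined by the model and the first two subsamples, such that*

$$\frac{\sqrt n\,g'(\widehat\psi(d)-\psi(d))}{\sigma_n}\Rightarrow N(0,1),\qquad \frac{\sqrt B\,g'(\widehat\psi(d)-\psi(d))}{\widehat\varsigma}\Rightarrow t_{B-1}.$$

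*Moreover, $\sigma_n+1/\sigma_n=O_p(1)$ and $\widehat\varsigma=O_p(n^{-1/2})$.*

The Student interval therefore has asymptotically exact coverage and parametric length. The theorem holds for every $\rho<1$, although its constants grow with the persistence and with the horizon. Part (i) also gives an error of $o_p(|d|)$ for shocks as large as $o(\sqrt n)$.

# 4 Non-Gaussian Innovations

We now drop Assumptions 1 and 2, and take $W_t=(Q_t,Y_t)'$.

## 4.1 Trimmed Local Projections

Fix functions $\chi_0,\chi_1:\mathbb R\to[0,1]$ with two bounded derivatives, positive exactly on $(t_1,\infty)$ and $(-\infty,t_0)$ respectively. For a path $a$, put $\Delta_t=\varepsilon_t-\varepsilon_{t+h+1}$ and

$$w_{t,u}=\chi_{a_0}(Q_{t-1})\prod_{i=0}^{u-1}\chi_{a_{i+1}}(Q_{t+i})\,\chi_{a_{i+1}}\big(Q_{t+i}-c_{a,i}^{(1)}\Delta_t\big),$$

where superscripts denote coordinates. This weight keeps a date only if the economy followed the path and would also have followed it had $\varepsilon_t$ been replaced by $\varepsilon_{t+h+1}$. For $u=0,\dots,h$ in turn, define

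$$\widetilde c_{a,u}=\frac{2\sum_t\widetilde w_{t,u}\Delta_tW_{t+u}}{\sum_t\widetilde w_{t,u}\Delta_t^2},$$

where $\widetilde w_{t,u}$ uses the estimates from the earlier horizons.

**Assumption 3.** *The process $(\varepsilon_t,W_t)$ is $\beta$-mixing with $\beta(l)\le C_0e^{-\sqrt l/C_0}$. The variables $\varepsilon_t$ and $F_t^a$ have subgaussian norm at most $C_0$, and $E[w_{t,h}\Delta_t^2]\ge1/C_0$, for every $a$.*

**Theorem 2.** *Uniformly over all models satisfying Assumption 3, the bounded Lipschitz distance between the law of $\sqrt n(\widetilde c_a-c_a)$ and a centered normal law with bounded covariance matrix tends to zero.*

Fixed-regime responses can thus be recovered without controls, without knowing $\tau_0$, and for a threshold effect of any size. Path responses also determine the effect of very large shocks. Define a path recursively by $a_0=s$ and $a_{u+1}=\mathbf 1\{c_{a,u}^{(1)}<0\}$. If these coefficients are nonzero, dominated convergence gives $\psi_s(d)/d\to c_{a,h}^{(2)}$ as $d\to+\infty$.

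## 4.2 Shocks of Finite Size

**Theorem 3.** *Suppose that Assumption 3 holds and that an estimator with $\widehat\tau-\tau_0=O_p(n^{-1/2})$ is available. Suppose that, given $S_{t-1}=a_0$, the law of each $F_t^a$ is a convolution of $N(0,I/C_0)$ with another law. For every $D<\infty$, there is an estimator such that, uniformly over these models,*

$$\sup_{|d|\le D}|\widetilde\psi(d)-\psi(d)|=O_p\left(n^{-1/2}\exp\{C_D(\log n)^{3/4}\}\right).$$

The rate is $n^{-1/2+o(1)}$. The convolution condition holds when the innovations contain an independent Gaussian component that satisfies Assumption 1(ii). Some restriction of this kind is needed, even if all variables are observed.

**Theorem 4.** *Let $h=1$. There are constants $c,C_0,\rho$ with the following property. For every $n$, there is a family of models with known $\tau_0$, bounded shocks and innovations with a smooth subgaussian density, satisfying Assumptions 1(i), 1(ii), 2 and 3, over which*

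$$\inf_{\widetilde\psi}\ \sup_P\ P\left(|\widetilde\psi-\psi_s(2)|\ge c\right)\ge1/3.$$

*The infimum is over all estimators based on $(\varepsilon_t,X_t)_{t\le n}$.*

# 5 Conclusion

In a stable Gaussian threshold autoregression, the response to an observed shock of any size admits root-$n$ inference from three series, however large and dense the system is. Without Gaussian innovations, this remains true of path responses but can fail completely for finite shocks.

The results are asymptotic and concern a fixed horizon. We do not claim efficiency, and we have not studied tuning or performance in finite samples. Theorem 1 does not cover nonzero threshold effects that shrink to zero, or shocks that must themselves be identified through high-dimensional controls.

# 6 Appendix A

All limits are proved along arbitrary sequences of models, which gives uniformity.

## 6.1 Proofs for Section 2

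*Proof of Lemma 1.* (i) The seminorm $N$ is finite, and it satisfies $|J\xi|\le N(\xi)$ and $N(A_s\xi)\le\rho_1N(\xi)$. The recursion follows with $\eta_t=\max_sN(\mu_s+b_s\varepsilon_t+\Gamma_se_t)$. For $y\ge1$, a union bound over strings gives

$$P(\eta_t>y)\le\sum_{l\ge0}C2^l\exp\{-cy^2(\rho_1/\rho)^{2l}\}\le Ce^{-c'y^2}.$$

Iteration and stationarity give $N(X_t)\le\sum_l\rho_1^l\eta_{t-l}$, which proves (i).

Given $\mathcal F_{t-1}$ and $z_t$, the variable $Q_t$ is normal, with variance in $[c,C]$ and mean at most $C+N(X_{t-1})$ in absolute value. Hence for each $r$ there are $r'$ and $c_r>0$ such that

$$P\left(S_t=s,\ N(X_t)\le r'\mid\mathcal F_{t-1}\right)\ge c_r\quad\text{on }\{N(X_{t-1})\le r\},\qquad s=0,1. \tag{6.1}$$

(ii) Force any path from date 1. Given $\mathcal F_0$ and $z$, the forced vector is $N(\bar v,\Omega)$ with $\bar v=\Lambda X_0+\bar\mu+\Upsilon z$. By Assumption 1,

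$$|(\Lambda\xi)_u|\le\rho_1^uN(\xi),\qquad|\bar\mu_u|\le C,\qquad\|\Upsilon_{uu'}\|+\|\Omega_{uu'}\|\le C\rho^{|u-u'|},$$

and the eigenvalues of $\Omega$ lie in $[c,C]$. Put $\Theta=\Omega^{-1}$.

Let $\omega$ be a diagonal matrix that multiplies date $u$ by $\omega_u>0$, where $|\log\omega_{u+1}-\log\omega_u|\le\kappa$. Then

$$\|\omega\Omega\omega^{-1}-\Omega\|\le C\sum_l\rho^l(e^{\kappa l}-1).$$

Fix $\kappa$ so small that $e^\kappa\rho_1<1$ and that inversion yields

$$\|\omega\Theta\omega^{-1}\|\le C,\qquad v'\omega\Theta\omega^{-1}v\ge c|v|^2\quad\text{for all }v. \tag{6.2}$$

These constants do not depend on the length of the path. In particular, $\|\Theta_{uu'}\|\le Ce^{-\kappa|u-u'|}$.

Let the subscripts $1$ and $2$ denote the first $k$ dates and the remaining dates. By (F), conditioning on the first $k$ actual values amounts to conditioning on the first $k$ forced values $v_1$. The conditional law is normal, with precision matrix $\Theta_{22}$ and mean

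$$\Theta_{22}^{-1}\{(\Theta\bar v)_2-\Theta_{21}v_1\}.$$

Its coefficients are bounded when the number of remaining dates is bounded. Taking $\omega_u=e^{\kappa u}$ bounds the term in $X_0$ by

$$Ce^{-\kappa k}|\omega\Theta\Lambda X_0|\le Ce^{-\kappa k}|\omega\Lambda X_0|\le Ce^{-\kappa k}N(X_0).$$

(iii) We first record a consequence of (F).

**(D)** Suppose that two specifications have the same threshold and initial regime. Suppose that, along every path, their forced vectors are normal with the same covariance matrix $\Sigma\succeq cI$ and with means differing by a vector $\delta$, where $|\delta|\le r$. Then the Kullback–Leibler divergence between the laws of the actual observations is at most $Cr^2$.

Indeed, by the chain rule the divergence is the expected sum of the one-step divergences. Along each path that sum equals $\delta'\Sigma^{-1}\delta/2$.

Take two initial states $\xi,\xi'$ in the same regime, and condition on the same first $l\ge0$ observations. By (ii) and (D), the divergence between the two laws of the observed future is at most

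$$Ce^{-2\kappa l}N(\xi-\xi')^2. \tag{6.3}$$

Now couple two copies, started from independent stationary states, in $l$ trials of length $2l$. In each trial, run them independently for $l$ dates. If both are then in regime 0 with $N\le r'$, couple their next $l$ observations maximally. Call the trial a success if these observations agree. After a failure, draw each copy's latent states given its own starting state and observations, and begin a new trial.

If both copies start a trial with $N\le l$, then (i) and (6.1) show that the coupling is attempted with probability at least $c$. By (6.3) with no conditioning observations, it then succeeds with probability at least $c$, since two laws with divergence $r$ overlap by at least $e^{-r}/2$. After a success, (6.3) and Pinsker's inequality let us couple the entire observed futures with failure probability at most $Ce^{-\kappa l}$. Therefore

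$$\beta(2l^2+1)\le(1-c)^l+2l\,P(N(X_0)>l)+Ce^{-\kappa l}.\qquad\square$$

We use the coupling lemma of Berbee (1979): a variable whose $\beta$-coefficient with a $\sigma$-field is $\beta$ has a copy that is independent of that $\sigma$-field and equals it with probability $1-\beta$. For a Hilbert-valued function $\zeta$ of the observations from date $l$ on, it implies

$$\|E[\zeta\mid\mathcal F_0]-E\zeta\|_{L^2}\le2\beta(l)^{1/4}\|\zeta\|_{L^4}. \tag{6.4}$$

It also lets us treat stretches of observations separated by order $\log^3n$ dates as independent. In particular, we treat the three subsamples as independent.

## 6.2 Proofs for Section 3.1

*Proof of Lemma 2.* (i) Let $H(\tau)$ be $E[R_{t+1}\mid Q_t=\tau]$ times the density of $Q_t$ at $\tau$. Condition first on $\mathcal F_{t-1}$ and $z_t$. The density of $Q_t$ is then normal. On each side of $\tau_0$, the conditional mean of $R_{t+1}$ is affine in $Q_t$, with bounded slope and intercept at most $C(1+N(X_{t-1}))$. Hence $H$ is Lipschitz on each side of $\tau_0$, and the density of $Q_t$ lies in $[c,C]$ near $\mathbb T$. So $H$ jumps by at least $c$.

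Truncate $R_t$ at $\log^2n$ and split the dates into $\lceil\log^3n\rceil$ interleaved subsequences. Since $n_0\delta_n$ grows polynomially, Bernstein's inequality shows that $2\bar R_i/(n_0\delta_n)$ equals the average of $H$ over cell $i$ up to $o_p(1)$, uniformly over the cells used. The maximizing cell therefore contains $\tau_0$ or is adjacent to the cell that does.

(ii) Put $L=k+j+h+1$. Fix one regression, with regressor vector $Z$, and let $\mathcal A$ be the event that the true regimes show its string.

By (6.1), the initial state is in the required regime and has $N\le C$ with probability at least $c$. The forced density is then at least $e^{-CL}$ on a unit cube in the required orthant. Thus $P(\mathcal A)\ge e^{-CL}$. Lemma 1(i) now gives $E[\max_uN(X_u)^2\mid\mathcal A]\le CL$, where the maximum is over the window. In particular, the event $\mathcal G$ that $N(X_{t_*})$ and all $W$-regressors are at most $C\sqrt L$ has conditional probability at least $1/2$.

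We claim that

$$E[ZZ'\mid\mathcal A]\succeq e^{-C\sqrt L}I. \tag{6.5}$$

For a nonconstant regressor $i$, let $Z^{[i]}$ be obtained by changing that coordinate alone. If it is a coordinate of $W$, move it by one unit in a direction that stays in the orthant. If it is some $z_u$, replace it by an independent copy.

Either operation changes $v-\bar v$ by a vector of bounded $\ell_1$ norm. The rows of $\Theta$ have bounded $\ell_1$ norm, so on $\mathcal G$ the Gaussian density changes by a factor of at most $e^{C\sqrt L}$. For every vector $\theta$, therefore,

$$c\theta_i^2\le E\left[\mathbf 1_{\mathcal G}(\theta'Z^{[i]}-\theta'Z)^2\mid\mathcal A\right]\le e^{C\sqrt L}E[(\theta'Z)^2\mid\mathcal A].$$

The coefficient of the constant is then controlled because $E[|Z|^2\mid\mathcal A]\le CL^2$. This proves (6.5).

By Lemma 1(ii), the regression omits only a term of size $Ce^{-\kappa k}N(X_{t_*})$. By (6.5), its population coefficients and residual covariance matrix are within $e^{-\kappa k+C\sqrt L}$ of their targets.

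All the regressions together use at most $e^{CL}$ sample moments, each an average of $\mathbf 1_{\mathcal A}$ times a product of two coordinates. By (6.4), each has variance at most $CL/n_0$. Using $\widehat S$ in place of $S$ changes all of them by at most a variable of mean $L^C\delta_n^{1/2}$, by the Cauchy–Schwarz inequality. For small $\alpha$, all moments are thus within $n^{-1/4}$ of their population values with probability tending to one. The resulting error in the fits is at most $e^{CL}n^{-1/4}$, which is below $e^{-\kappa k}$ for small $\alpha$. $\square$

## 6.3 Extrapolation and Bias

The next lemma follows from Theorems 7 and 8 of Carbery and Wright (2001).

**Lemma 3.** *Let $\lambda$ be a log-concave probability law on a Euclidean space, and let $q$ be a polynomial of degree at most $r$ with $\|q\|_{L^2(\lambda)}=1$. For $\eta>0$ and $2\le i<\infty$,*

$$\lambda(|q|\le\eta)\le C_r\eta^{1/r},\qquad\|q\|_{L^i(\lambda)}\le C_{r,i},$$

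*where the constants do not depend on $\lambda$.*

Condition on the first subsample. In Case I every threshold describes the same model and gives the same $\psi$, so we may take $\tau_0=\widehat\tau$. In both cases, then, $\widehat\tau$ may be treated as a fixed number within $\delta_n$ of $\tau_0$. Assumption 2 is not used again. Condition also on the second subsample, and suppose that the conclusion of Lemma 2(ii) holds.

Let $\mathcal H_t$ be generated by $\mathcal F_{t_*}$, the $W_u$ with $u<t-j$, and the $z_u$ with $u\le t+h$. For a path through the block, let $\varphi$ be the normal density of the forced block given $\mathcal H_t$. Define two events in $\mathcal H_t$:

- $E_t'$ is the event that $N(X_{t_*})\le\log n$ and $|W_u|\le\log n$ for $t_*\le u<t-j$.
- $E_t''$ is the event that $|Q_u-\widehat\tau|>\delta_n$ for $t_*\le u<t-j$.

The first fails with probability smaller than any power of $1/n$, and the second with probability at most $CL\delta_n$. On $E_t=E_t'\cap E_t''$, the means and covariance matrices of $\widehat\varphi$ and $\varphi$ differ by at most $n^{-\gamma}$ for large $n$, where $\gamma=\kappa\alpha/3$. Fix $m$ with $\gamma(m+1)\ge1$.

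For functions of $y$ we use the Hilbert norm

$$\|f\|^2=\sum_{\partial}\int(1+|y|^2)^M|\partial f(y)|^2dy,\qquad M=\dim y+2,$$

where $\partial$ ranges over the partial derivatives of order at most two. By the Cauchy–Schwarz inequality, $\int(1+|y|^2)|\partial f|\le C\|f\|$.

Let $\mathcal M$ denote integration over $x$. Put

$$\lambda=\widehat\varphi(\cdot\mid O^\circ),\qquad\lambda_O=\widehat\varphi(\cdot\mid O),\qquad\pi=\lambda(O),$$

$$\bar N=E[N(X_{t-j-1})\mid\mathcal H_t],\qquad\Xi=1+e^{-2\kappa j}\bar N^2.$$

Below, $C_*$ denotes constants that may depend on $m$ but **not on $j$**.

**Lemma 4.** *On $E_t$, for large $n$, every path through the block and every polynomial $q$ of degree at most $2m$,*

$$\pi\ge e^{-C_*\Xi},\qquad\|\mathcal M(q\lambda)\|\le Ce^{C_*\Xi}\|q\|_{L^2(\lambda_O)}.$$

*Proof of Lemma 4.* Translate the $Q$-coordinates by $\widehat\tau$, so that $O^\circ$ is a product of lines and of half-lines ending at zero. Let $\widehat v$ and $\widehat\Theta$ be the mean and precision matrix of $\widehat\varphi$. Integration by parts has no boundary term and gives

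$$E_\lambda\big[v_i\{\widehat\Theta(v-\widehat v)\}_i\big]=1\quad\text{for every coordinate }i. \tag{6.6}$$

Take $\omega_u=\min\{1,e^{-\kappa(t-u)}\}$, so that $\sum_u\omega_u^2\le C_*$. The bounds (6.2) pass to the principal submatrix $\Theta_{22}$, and hence to $\widehat\Theta$ for large $n$. Multiplying (6.6) by the squared weights and summing, we obtain

$$E_\lambda|\omega v|^2\le C_*+C_*(E_\lambda|\omega v|^2)^{1/2}|\omega\widehat v|.$$

The mean of $\varphi$ at date $t-j+i$ has norm at most $C_*+\rho_1^i\bar N$. Since $e^\kappa\rho_1<1$, it follows that $|\omega\widehat v|^2\le C_*\Xi$. Therefore

$$E_\lambda|y|^2\le C_*\Xi. \tag{6.7}$$

Under $\lambda$, the law of $y$ given $x$ is an untruncated normal law, with eigenvalues in $[1/C_*,C_*]$. By (6.7), its squared mean is at most $C_*\Xi$ with probability at least $1/2$. It then gives mass at least $e^{-C_*\Xi}$ to every orthant. This proves the first claim.

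Apply Lemma 3 with $\eta$ chosen to make its probability bound equal to $\pi/2$. This gives

$$\|q\|_{L^2(\lambda)}\le C\pi^{-2m}\|q\|_{L^2(\lambda_O)}. \tag{6.8}$$

Write $\partial(q\widehat\varphi)=q_\partial\widehat\varphi$, where $q_\partial$ is a polynomial. For fixed $x$, the map $q\mapsto q_\partial$ is bounded in the Gaussian $L^2$ norm of $y$, because its domain has fixed finite dimension. So $\|q_\partial\|_{L^2(\lambda)}\le C\|q\|_{L^2(\lambda)}$. The conditional density of $y$ is bounded, so Jensen's inequality gives

$$\|\mathcal M(q\lambda)\|^2\le C\sum_\partial E_\lambda\left[(1+|y|^2)^Mq_\partial^2\right]\le C\,\Xi^M\|q\|^2_{L^2(\lambda)}.$$

The last step uses the Cauchy–Schwarz inequality, Lemma 3 and (6.7). Combining this with (6.8) proves the second claim. $\square$

By Jensen's inequality and Lemma 1(i), $\bar N$ is subgaussian with a constant that does not depend on $j$. We now fix $j$ so large that each of the finitely many variables $e^{C_*\Xi}$ below has a bounded sixteenth moment.

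Let $U_t$ collect all the variables averaged in (3.2), as an element of a product Hilbert space. Put

$$\vartheta=\left(f_a,\ P_{a_0}c_aE\varepsilon_t^2,\ P_s,\ P_sE\varepsilon_t^2\right)_{a,s}.$$

Its second component equals $E[\mathbf 1\{S_{t-1}=a_0\}\varepsilon_tF_t^a]$. Let $T_t$ consist of the same densities and expectations computed conditionally on $\mathcal H_t$. Then $ET_t=\vartheta$ and $\|T_t\|\le C(1+\bar N)^M$.

**Lemma 5.** *With probability tending to one, $\max_t\|U_t\|\le n$. If $U_t$ is set to zero whenever its norm exceeds $n$, then $E\|U_t\|^8\le C$ and*

$$E[U_t\mid\mathcal H_t]=T_t+r_t,\qquad E\|r_t\|=o(n^{-1/2}),\qquad E\|r_t\|^2\le n^{-c}.$$

*Proof of Lemma 5.* Work on $E_t$ and fix a path through the block. Write $K[v]$ for the function (3.1) when $V_t=v$. By Lemma 4,

$$\|K[v]\|\le Ce^{C_*\Xi}\Big(\sum_iq_i(v)^2\Big)^{1/2}.$$

Since $\int\varphi^2/\widehat\varphi\le C$, the Cauchy–Schwarz inequality and Lemma 3, applied to $\lambda_O$, give

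$$\int_O\|K[v]\|^8\varphi(v)\,dv\le Ce^{C_*\Xi}. \tag{6.9}$$

Expand $\varphi$ to order $m$ in its mean and covariance matrix around those of $\widehat\varphi$. This gives $\varphi=\widehat\varphi\,(q+\varrho)$, where $q$ is a polynomial of degree at most $2m$ and

$$|\partial(\widehat\varphi\varrho)|\le Cn^{-\gamma(m+1)}\widehat\varphi^{3/4}\le Cn^{-1}\widehat\varphi^{3/4}.$$

In particular, $\|\varrho\|_{L^2(\widehat\varphi)}\le C/n$. Let $\Pi$ be the orthogonal projection in $L^2(\lambda_O)$ onto the polynomials of degree at most $2m$. Since $\Pi q=q$,

$$\int_OK[v]\varphi(v)\,dv=\mathcal M(\mathbf 1_{O^\circ}\varphi)-\mathcal M(\mathbf 1_{O^\circ}\widehat\varphi\varrho)+\widehat\varphi(O^\circ)\,\mathcal M\big((\Pi\varrho)\lambda\big). \tag{6.10}$$

The second term has norm at most $C(1+\bar N)^M/n$. For the third, $\|\Pi\varrho\|_{L^2(\lambda_O)}\le C\widehat\varphi(O)^{-1/2}/n$, so Lemma 4 bounds its norm by $Ce^{C_*\Xi}/n$.

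By (F), the actual density of $V_t$ equals $\varphi$ on $O$ outside the discarded strips. These strips have $\varphi$-mass at most $C\delta_n$. By (6.9) and Hölder's inequality, removing them changes the left side of (6.10) by at most $Ce^{C_*\Xi}\delta_n^{7/8}$. Replacing $\widehat\tau$ by $\tau_0$ in the first term on the right changes it by at most $C(1+\bar N)^M\delta_n$.

After this replacement, sum the first term over the paths that end in $a$. By (F), the sum is the conditional density of $F_t^a$ on $\{S_{t-1}=a_0\}$, which is the corresponding component of $T_t$. The second component of $U_t$ is a bounded, $\mathcal H_t$-measurable linear function of the first. The last two components have conditional bias $O(\delta_n)$.

Outside $E_t''$ we have $K_t^a=0$, which adds at most $C(L\delta_n)^{7/8}$ to $E\|r_t\|$. Note that $\delta_n^{7/8}=n^{-7/12}$. The event that $E_t'$ fails is negligible after truncation at $n$, and (6.9) makes the truncation negligible on $E_t'$. This proves all claims but the last, which follows by interpolating between the first and eighth moments of $r_t$. $\square$

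## 6.4 Proof of Theorem 1

**Step 1. Covariances.** Let $\mathcal O_0$ be generated by the observations up to date 0. We show that, for $u>j$,

$$\|E[U_u\mid\mathcal O_0]-\vartheta\|_{L^2}\le Ce^{-c\sqrt u}+n^{-c}. \tag{6.11}$$

Since $\mathcal O_0\subset\mathcal H_u$, Lemma 5 lets us replace $U_u$ by $T_u$. By iterated expectations, we may then compute $T_u$ conditionally on $\mathcal F_{\lfloor u/2\rfloor}$, the observations up to $u-1$ and the $z$'s.

By Lemma 1(ii), the densities in this version are an observed indicator times a normal density. The latent state enters only through a shift in the mean of size $Ce^{-cu}N(X_{\lfloor u/2\rfloor})$. Removing this shift costs $Ce^{-cu}$ in $L^2$. What remains has bounded moments and depends only on observations from date $\lfloor u/2\rfloor$ on. Thus (6.4) proves (6.11).

The variable $U_{-h}$ is $\mathcal O_0$-measurable, and each $U_t$ depends only on its own window. By (6.11) and (6.4), the lag-$u$ covariance of $U_t$, or of any linear functional of it with bounded norm, is at most

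$$C\min\left\{e^{-c\sqrt u}+n^{-c},\ e^{-c\sqrt{(u-L)_+}}\right\}.$$

These bounds are uniformly summable. With Lemma 5, this shows that $\widehat\vartheta=\mathbb E_nU_t$ satisfies

$$\|\widehat\vartheta-\vartheta\|=O_p(n^{-1/2}). \tag{6.12}$$

**Step 2. The response as a functional.** Put $I(f,x)=\int G_a(y)f(y-x)\,dy$. It is linear in $f$, and its derivatives in $x$ of order at most two are bounded by $C(1+|x|)\|f\|$. Also, $P_s\ge c$ by (6.1), and $|c_a|\le C$. Replacing $\tau_0$ by $\widehat\tau$ in $G_a$ adds the same vector of size $O(\delta_n)$ to both shifts in (2.1). Hence, for $\widehat\vartheta$ near $\vartheta$,

$$|\widehat\psi(d)-\psi(d)|\le C(|d|+d^2)\left(\|\widehat\vartheta-\vartheta\|+\delta_n\right)\quad\text{for all }d.$$

With (6.12), this proves (i).

For fixed $d$, the same bounds give a linear functional $\ell$ of bounded norm such that

$$g'(\widehat\psi(d)-\psi(d))=\ell(\widehat\vartheta-\vartheta)+O(\|\widehat\vartheta-\vartheta\|^2+\delta_n)=\mathbb E_n\zeta_t+o_p(n^{-1/2}),$$

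where $\zeta_t=\ell(U_t-EU_t)$. The expansion also holds on each batch.

**Step 3. Normal approximation.** Put $\sigma_n^2=\sum_{u\in\mathbb Z}E\zeta_0\zeta_u\le C$. Divide the dates into stretches of length $b=\lfloor n^{1/10}\rfloor$, separated by gaps of length $\lceil\log^3n\rceil$.

By Step 1, the gaps contribute $o_p(\sqrt n)$ to $\sum_t\zeta_t$, and the sum over a stretch has variance $b(\sigma_n^2+o(1))$. By Berbee's lemma, the stretches may be taken to be independent. Each sum has fourth moment at most $Cb^4$, and $(n/b)b^4/n^2\to0$. By Lyapunov's theorem, the $B$ normalized batch sums are approximated in distribution by independent $N(0,\sigma_n^2)$ variables. Part (ii) follows once we show that $1/\sigma_n=O_p(1)$.

**Step 4. Nondegeneracy.** Take $d>0$; the other sign is symmetric. Let $P'$ be the model in which the observed outcome is

$$Y_t+n^{-1/2}g_{S_{t-h-1}}\varepsilon_{t-h}$$

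and the dynamics are unchanged. After lags are added to the state, $P'$ satisfies Assumption 1 with $2C_0$ in place of $C_0$ for large $n$. We choose the tuning constants for this larger class. Under $P'$ the target equals $g'\psi(d)+d/\sqrt n$.

Conditioning on the initial state and all $\varepsilon_t$, and applying (D), shows that both divergences between $P$ and $P'$ are bounded. The two models therefore have the same sequences of events with vanishing probability.

Let $\eta_n\to0$. Put $\mathcal A_n=\{\sigma_n\le\eta_n\}$, an event determined by the second subsample, and

$$\mathcal B_n=\mathcal A_n\cap\{\sqrt n\,g'(\widehat\psi(d)-\psi(d))>d/2\}.$$

Step 3 gives $P(\mathcal B_n)\to0$, and hence $P'(\mathcal B_n)\to0$. Under $P'$, given the second subsample, the statistic in $\mathcal B_n$ is approximately normal with mean $d$, possibly with zero variance. So $P'(\mathcal B_n)\ge P'(\mathcal A_n)/2-o(1)$. It follows that $P'(\mathcal A_n)\to0$, and hence $P(\mathcal A_n)\to0$. As $\eta_n$ was arbitrary, $1/\sigma_n=O_p(1)$. $\square$

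# 7 Appendix B

## 7.1 Proofs for Section 4

*Proof of Theorem 2.* The estimator sets to zero the sample means of

$$\zeta_{t,u}=w_{t,u}\Delta_t(2W_{t+u}-c_{a,u}\Delta_t),\qquad u=0,\dots,h.$$

By (F) and the supports of $\chi_0$ and $\chi_1$, this expression is unchanged when actual values are replaced by forced ones. Write the forced values as $W_u^0+c_{a,u}\varepsilon_t$, and put $\varepsilon'=\varepsilon_{t+h+1}$. The pair $(\varepsilon_t,\varepsilon')$ is exchangeable and independent of $(Q_{t-1},W^0)$.

At the true coefficients, $w_{t,u}$ is symmetric in this pair. So is the last factor, which equals $2W_u^0+c_{a,u}(\varepsilon_t+\varepsilon')$. Since $\Delta_t$ is antisymmetric, $E\zeta_{t,u}=0$.

The Jacobian of these moments is block lower triangular. Its diagonal blocks are $-E[w_{t,u}\Delta_t^2]I$, and $w_{t,u}\ge w_{t,h}$, so its inverse is bounded. Near the true coefficients, the first two derivatives of $\zeta_{t,u}$ are bounded by variables with bounded moments of every order. Induction on $u$, using (6.4), gives $\widetilde c_{a,u}-c_{a,u}=O_p(n^{-1/2})$. A Taylor expansion then shows that $\widetilde c_a-c_a$ is a bounded linear function of the sample means of the $\zeta_{t,u}$, up to $O_p(1/n)$. The blocking argument of Step 3 in Section 6.4 completes the proof. $\square$

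*Proof of Theorem 3.* Fix $a$, put $\iota_u=1-2a_{u+1}$, and define

$$T(x,y)=P\left(S_{t-1}=a_0,\ \ \iota_uQ^a_{t+u}>x_u\text{ for all }u<h,\ \ Y^a_{t+h}>y\right),$$

where the superscript $a$ marks forced values. When all $x_u\ge C_0$, (F) lets us replace the forced values by actual ones.

On that region, the empirical frequency, with $\widehat S_{t-1}$ in place of $S_{t-1}$, is uniformly within $\eta_n=n^{-1/2}\log^2n$ of $T$ with probability tending to one. To see this, split the dates into $\lceil\log^3n\rceil$ interleaved subsequences, apply the Vapnik–Chervonenkis bound for boxes to each, and use the bounded density of $Q_t$.

Choose a subprobability measure whose convolution with $N(0,I/C_0)$ has a corresponding function $\widetilde T$ within $\eta_n$ of these frequencies. The true measure is such a choice. The difference $H=\widetilde T-T$ satisfies $|H|\le2\eta_n$ when all $x_u\ge C_0$. It extends to an entire function with $|H(x+\mathrm iw,y)|\le2e^{C|w|^2}$ for real $x$, $w$ and $y$.

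Consider one coordinate $x_u$. Take the disc of radius $r=\sqrt{\log n}$ centered at $C_0$, slit along $[C_0,C_0+r]$. Seen from the point $C_0-b$, the circle has harmonic measure $(4/\pi)\arctan\sqrt{b/r}$. Since $\log|H|$ is subharmonic, at such a point with bounded $b>0$ we have

$$\log|H|\le\log(2\eta_n)+Cr^{-1/2}(r^2+\log n)\le\log(2\eta_n)+C(\log n)^{3/4}.$$

Repeating the argument for each of the $h$ coordinates gives $|H|\le\eta_n\exp\{C_D(\log n)^{3/4}\}$ whenever all $x_u\ge-C_D$.

Put $x_u=\iota_u(\tau_0-dc_{a,u}^{(1)})$. By the subgaussian tails,

$$\int G_a(y)f_a(y-dc_a)\,dy=\int_{-\log n}^{\log n}T(x,y)\,dy+(dc_{a,h}^{(2)}-\log n)\,T(x,-\log n)+O(1/n).$$

The function $T$ is Lipschitz in $x$. Substituting $\widetilde T$, $\widetilde c_a$, $\widehat\tau$ and the empirical regime frequencies into this formula and (2.1) gives the stated rate. $\square$

*Proof of Theorem 4.* Let $\varepsilon_t=\pm1$ with equal probabilities, and let $\tau_0=0$. Let $\eta_t$, $\nu_t$ and the coordinates of $\xi_t\in\mathbb R^{p-2}$ be independent standard normal variables. Fix a smooth function $\phi$ that is negative on $(-4,-3)$, positive on $(-3,-2)$ and zero elsewhere, with $E\phi(\eta_t)=0$. For a unit vector $u$ and $\theta=\pm1$, define

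$$Q_t=\varepsilon_t+\eta_t,\qquad Z_t=u\phi(\eta_t)+\xi_t,\qquad Y_t=S_{t-1}+\theta(1-S_{t-1})\,u'Z_{t-1}+\nu_t.$$

This is model (1.1) with $X_t=(Q_t,Y_t,Z_t')'$ and $e_t=(\eta_t,\nu_t,Z_t')'$. The process is 1-dependent, products of two transition matrices vanish, and $E[Y_{t+1}\mid Q_t]$ jumps by one at zero. The listed assumptions hold with constants that do not depend on $p$. Moreover,

$$\psi_s(2)=\text{constant}+\frac\theta2\,E\left[\phi(\eta_t)\mathbf 1\{\eta_t>-3\}\right],$$

so the two values of $\theta$ give responses a fixed distance apart.

Since $\phi(\eta_t)=0$ whenever $Q_t\ge0$, the law of $(\varepsilon_t,Q_t,Y_t)_{t\le n}$ does not depend on $\theta$. Draw $u$ uniformly from the sphere, and put $v=(u'Z_t)_{t\le n}$. The joint law of $v$ and the three series does not depend on $p$. Given these, the matrix $(Z_1,\dots,Z_n)$ is rotation invariant. Its law is therefore determined by that of its Gram matrix, which is $vv'+\mathcal W$, where $\mathcal W$ is an independent $n\times n$ Wishart matrix with $p-3$ degrees of freedom.

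For fixed $n$, the matrix $(\mathcal W-pI)/\sqrt p$ converges in total variation to a nondegenerate Gaussian symmetric matrix as $p\to\infty$. The shift $vv'/\sqrt p$ is thus negligible in total variation. Hence the distance between the two mixture laws of the complete data, for $\theta=1$ and $\theta=-1$, tends to zero.

Choose $p$ so that this distance is at most $1/3$. Every test of $\theta$ then errs with probability at least $1/3$ for some $(\theta,u)$. Taking $c$ to be half the distance between the two responses proves the theorem. $\square$
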